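\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\title{Exact Epi-Projections in Two-Term Convex Optimization:\\
A Tight $n\log(1/\eps)$ Bound for Deterministic Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nurminski's conjugate epi-projection algorithm converges superlinearly without any
smoothness assumption. It needs projections for the whole objective, whereas usually
they are available only for its terms. We determine what they are worth for a sum of two
$1$-Lipschitz convex functions on $\R^n$ with a minimizer in the unit ball. To reach
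accuracy $\eps\le c/n^2$, every deterministic method needs $\Omega(n\log(1/\eps))$ calls in
the worst case. This order is already attained with subgradients alone. The bound holds
for epi-projections, for proximal steps in any metric, and for exact minimization of one
term plus any closed convex function bounded below, even when the derivatives of these
operations are supplied. Counting $k$ operations on the same term as one call lowers the
bound only by a factor $O(\log(k+1))$. For one Lipschitz function under $m$ linear
equations, accessed by Euclidean proximal steps and epi-projections, the deterministic
complexity is $\Theta(d\log(1/\eps))$, where $d=\min\{m,n-m\}\ge1$ and $\eps\le c/d^2$.
For two terms and randomized methods using these Euclidean operations, we prove the bound
$\Omega(n\log(1/\eps)/\log n)$ when $n$ is large and $\eps\le n^{-50}$.
\end{abstract}

\section*{Introduction}

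The subject of this paper is the convex problem
\begin{equation}\label{sum}
\min_{x\in E}\ \{f(x)+g(x)\},
\end{equation}
where $E=\R^n$ and the possibly nonsmooth terms $f,g$ can be accessed only separately.
We normalize it so that both terms are $1$-Lipschitz and a minimizer lies in the unit
ball. An $\eps$-solution is a point whose value exceeds the minimum by at most $\eps$.

Problems of this form underlie operator splitting and decomposition
\cite{LM,ParikhBoyd}. Such methods solve a whole subproblem for one term at each step,
and for a single function this is far more informative than a subgradient. A clear
example is the algorithm of Nurminski \cite{Nur}, which projects repeatedly onto the
epigraph of the conjugate objective. Its values converge superlinearly for every finite
convex function with a nonempty bounded solution set. The algorithm is conceptual, since
this projection is rarely computable. A natural way to implement it would be to use the
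projections, or other exact subproblems, of the separate terms. We ask how much of the
advantage over subgradients can survive this step.

For subgradient oracles the complexity is $\Theta(n\log(1/\eps))$ at high accuracy
\cite{NY,BGP}. The proofs do not extend to (\ref{sum}), since one proximal step with a long
stepsize nearly minimizes any single function. The closest lower bounds for proximal
oracles are those of Woodworth and Srebro \cite{WS}, which give $\Omega(1/\eps)$ calls for
two Lipschitz terms; see \cite{AS,Garber} for related models. They use up a new dimension
at each call, so in dimension $n$ they stop at order $n$ and do not exclude superlinear
convergence afterwards. Superlinear splitting methods do exist under regularity
assumptions \cite{SuperMann}, as do superlinear subgradient and cutting-plane methods
\cite{CD,GU}.

We show that for deterministic methods at high accuracy the worst-case advantage is at
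most a constant factor. For $\eps\le c/n^2$, problem (\ref{sum}) requires order
$n\log(1/\eps)$ calls to \emph{any} oracle whose answer about one term can be certified by
a bounded number of values and subgradients (Theorem~\ref{main}). This covers all the
usual subproblems, in any metric and together with their derivatives. Certificates of
size $k$ help by at most a factor $O(\log(k+1))$. We then return to one function with
Euclidean proximal steps and epi-projections. A single linear equation already rules out
a deterministic method that always converges superlinearly (Theorem~\ref{plane}), and we
find the exact order of complexity for any number of equations (Theorem~\ref{equations}).
For randomized methods we prove less: the bound for (\ref{sum}) holds up to a factor
$\log n$, for Euclidean operations, large $n$ and $\eps\le n^{-50}$ (Theorem~\ref{random}).

The main construction reuses the same $n$ dimensions indefinitely. It keeps one ellipsoid
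of points that may still belong to the epigraph, and another for the conjugate epigraph.
Their centers move together so as to change the sign of the Fenchel gap, at the cost of a
constant factor in volume per call. Old answers are protected by exponential weights and
by moving parallel to the endangered constraints. This device comes from the discrepancy
algorithms of Lovett and Meka \cite{LovettMeka} and of Levy, Ramadas and Rothvoss
\cite{LRR}. The randomized bound uses the conditional invariance of a random matrix under
adaptive queries, as in \cite{BHSW}.

\section{Notations and Preliminaries}

We write $x\cdot y$ for the inner product, $B(x,R)$ for a closed ball, and $B=B(0,1)$.
The projection onto a closed convex set $K$ is $\Pi_K$, and its normal cone is $N_K$.
The conjugate of $h$ is $h^\star$, and $\prox_{\lambda h}(a)$ is the minimizer of
$\lambda h+\frac12\|\cdot-a\|^2$. For matrices, $\|\cdot\|$ is the operator norm and
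$\|\cdot\|_F$ the Frobenius norm. The letters $c,C$ denote positive absolute constants.

Upper bounds come from the center-of-gravity method \cite[Theorem 2.1]{Bubeck}. For a
convex function with values in $[-\Lambda,\Lambda]$ on a $d$-dimensional convex body, it
has error at most $2\Lambda(1-1/e)^{N/d}$ after $N$ evaluations of the function and a
subgradient. Lower bounds for (\ref{sum}) will be proved within the following class.

\begin{definition}
The class $\C$ consists of the convex functions $h:E\to\R$ such that
$h(z)=\|z\|-\frac12$ for $\|z\|\ge1$.
\end{definition}

Equivalently, $h$ is convex and $\|z\|-\frac12\le h(z)\le\max\{\|z\|,1\}-\frac12$.
Such a function is $1$-Lipschitz. Its conjugate has domain $B$, where
$h^\star(s)=\max_{z\in B}\{s\cdot z-h(z)\}$ and $|h^\star(s)|\le\frac12$.
For $f,g\in\C$ problem (\ref{sum}) has a solution in $B$.

\begin{definition}
A jet of $h$ is a triple $(z,t,s)$ with $t=h(z)$ and $s\in\partial h(z)$. Its base is
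$z$. Its germ is the germ, at this triple, of the set of all jets of $h$.
\end{definition}

The jets of $h$ are parametrized homeomorphically by $z+s\in E$, because
$z=\prox_h(z+s)$. Hence two functions have the same germ at a jet as soon as all nearby
jets of the first are jets of the second.

\begin{definition}\label{call}
An answer of width $k$ for $h$ is a $k$-tuple of jets of $h$ together with their germs.
A question of width $k$ is any set of such tuples which contains an answer for every
$h\in\C$. In a call of width $k$ a method names a term and a question, and receives an
element of the question which is an answer for that term.
\end{definition}

A method must succeed whichever valid answers it receives. Its other computations are
unrestricted. We count the evaluation of the terms at its output among its calls; this
adds at most two. Each of the following conditions on $(z,t,s)$ defines a question of
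width one.

\begin{enumerate}
\item[(a)] $z=a$. This is the subgradient oracle of $h$. Likewise $s=a$, for $a\in B$, is
that of $h^\star$.
\item[(b)] $-s\in\partial\varphi(z)$, where $\varphi$ is closed, proper, convex and bounded
below. Then $z$ minimizes $h+\varphi$. This includes variable-metric and Bregman steps.
The step $\prox_{\lambda h}(a)$ corresponds to $z+\lambda s=a$.
\item[(c)] $z+\lambda s=a$ with $\lambda=(t-\xi)_+$. Then $(z,\xi+\lambda)$ is the projection
of $(a,\xi)$ onto $\epi h$.
\item[(d)] $a-s-\lambda z\in N_B(s)$ with $\lambda=(s\cdot z-t-\xi)_+$. Then $(s,\xi+\lambda)$
is the projection of $(a,\xi)$ onto $\epi h^\star$. This is the operation used in \cite{Nur}.
\end{enumerate}

Indeed, (b)--(d) are necessary and sufficient optimality conditions of solvable convex
problems. For (d) the problem is to minimize $\|s-a\|^2+(h^\star(s)-\xi)_+^2$ over $B$.
A germ determines a proximal mapping near the point of the call, and hence all its
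ordinary or generalized derivatives there. Any $k$ successive adaptive calls of width one
to the same term form one call of width $k$.

By a \emph{Euclidean call} we mean one of the following: a value and a subgradient, a
point $\prox_{\lambda h}(a)$ and its value for any $\lambda>0$, or a projection onto
$\epi h$ or $\epi h^\star$. No germs are supplied. These calls make sense for every finite
convex function.

The next two lemmas describe the freedom left by a set of answers.

\begin{lemma}\label{interp}
Let $S$ be a set of jets of a function in $\C$. Let $h^-$ be the supremum of
$\|x\|-\frac12$ and the functions $t+s\cdot(x-z)$, $(z,t,s)\in S$. Let $h^+$ be the largest
convex function below $\max\{\|x\|,1\}-\frac12$ with $h^+(z)\le t$ for all $(z,t,s)\in S$.
Then $h^-\le h^+$, and every convex function between them belongs to $\C$ and has all the
jets in $S$. Moreover,
\[
(h^+)^\star(y)=\max\Big\{\|y\|-\tfrac12,\ \sup_{(z,t,s)\in S}(y\cdot z-t)\Big\},\qquad y\in B.
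\]
\end{lemma}

\begin{proof}
The given function lies between $h^-$ and $h^+$. Any convex $h$ between them satisfies
the two inequalities which characterize $\C$. For $(z,t,s)\in S$ it also satisfies
$h(x)\ge t+s\cdot(x-z)$ and $h(z)\le t$, so it has this jet. The formula holds because the
conjugate of a convex envelope is the supremum of the conjugates.
\end{proof}

\begin{lemma}\label{tilt}
There is an absolute constant $\tau\in(0,1/50]$ with the following property. Let
$h\in\C$ be quadratic with identity Hessian on $B(x,R)\subset B$, and let
$\|b\|\le2\tau R$. Then some $h'\in\C$ equals $h$ outside $B(x,R)$, equals
$h(z)+b\cdot(z-x)$ on $B(x,R/2)$, and satisfies $|h'-h|\le\|b\|R$.
\end{lemma}

\begin{proof}
Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$.
Add $\chi(\|z-x\|^2/R^2)\,b\cdot(z-x)$ to $h$. The Hessian of this term has norm at most
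$C\|b\|/R$, with $C$ independent of $n$. For small $\tau$ convexity is therefore preserved.
\end{proof}

We call $h'$ the \emph{tilt} of $h$ by $b$.

\section{Conjugate Resisting Oracle}

Fix the width $k$ and put
\[
\rho=2\sqrt{\ln(320k)},\qquad r=\lceil(\rho+2)^2\rceil,\qquad \theta_0=\frac1{64n}.
\]
Then $47\le r\le C\ln(k+1)$. Throughout this section $n\ge5r$ and $0<\eps\le\theta_0$.

For $X=(x,\xi)$ and $Y=(y,\eta)$ in $E\times\R$ define the Fenchel gap
\[
\mu(X,Y)=\xi+\eta-x\cdot y .
\]
A point $X$ with $f(x)<\xi<-g(x)$ shows that the value of (\ref{sum}) is negative. A point
$Y$ with $f^\star(y)<\eta<-g^\star(-y)$ shows that it is positive. Our oracle keeps both
possibilities open. By the Fenchel inequality, the two requirements on $f$ are compatible
only when $\mu>0$, and those on $g$ only when $\mu<0$. So before each answer the oracle
moves $X$ and $Y$ until $\mu$ has the right sign.

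The state consists of centers $X,Y$, nonsingular matrices $P,Q$ of order $n+1$, and two
finite lists $\mathcal A,\mathcal B$ of affine functions on $E\times\R$. Initially $X=Y=0$,
$P=Q=\diag(\sqrt{\theta_0}I_n,\theta_0)$, and the lists are empty. Let $I_0=\diag(I_n,0)$ and
\[
M=P^TI_0Q,\qquad p=P^T(-y,1),\qquad q=Q^T(-x,1).
\]
Then $M$ has rank $n$, and
\begin{equation}\label{expand}
\mu(X+Pu,Y+Qv)=\mu(X,Y)+p\cdot u+q\cdot v-u\cdot Mv .
\end{equation}
The two ellipsoids are
\[
\mathcal E=\{X+Pu:\|u\|\le\rho\},\qquad \mathcal E'=\{Y+Qv:\|v\|\le\rho\}.
\]
The \emph{weights} of $a\in\mathcal A$ and $b\in\mathcal B$ are
\[
\exp\big(\|P^T\nabla a\|^2-a(X)\big),\qquad \exp\big(\|Q^T\nabla b\|^2-b(Y)\big).
\]
A function is \emph{heavy} if its weight exceeds $1/2$. The total weight of both lists is
denoted by $W$.

Two elementary operations are used. A \emph{contraction} multiplies $P$ or $Q$ on the
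right by a symmetric matrix $D$ with $0\prec D\preceq I$. For a \emph{step in direction}
$\omega=\pm1$, let $\theta=\|M\|$ and choose unit vectors $u,v$ with $Mv=\theta u$ and
$M^Tu=\theta v$ such that
\begin{equation}\label{orth}
\begin{aligned}
&u\perp p,\quad u\perp P^TX,\quad u\perp P^T\nabla a\ \text{ for all heavy }a\in\mathcal A,\\
&v\perp q,\quad v\perp Q^TY,\quad v\perp Q^T\nabla b\ \text{ for all heavy }b\in\mathcal B.
\end{aligned}
\end{equation}
The step replaces $X,Y,P,Q$ by
\[
X+\zeta Pu,\qquad Y-\omega\zeta Qv,\qquad P(I-\tfrac12uu^T),\qquad Q(I-\tfrac12vv^T),
\]
where the sign $\zeta=\pm1$ is chosen to minimize the new $W$.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
\textbf{Algorithm 1.} The iteration which serves the $i$-th call. Put $\omega=1$ for a call
to $f$ and $\omega=-1$ for a call to $g$.

\smallskip
\textbf{Relax.} With $\kappa=1+1/n$, divide $P$ and $Q$ by $\kappa$ and multiply all listed
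functions by $\kappa$.

\textbf{Level.} Let $\theta_i$ be the $\lceil n/2\rceil$-th largest singular value of $M$.
Contract $P$ along the left singular vectors of $M$ so that the larger singular values
become $\theta_i$ and the others are unchanged.

\textbf{Open.} Make $r$ steps in direction $\omega$.

\textbf{Flatten.} If $\|p\|>\theta_i$, contract $P$ along $p$ by the factor $\theta_i/\|p\|$.
Do the same for $Q$ and $q$.

\textbf{Answer.} Answer the call as in Lemma~\ref{answer}. This appends to each list at
most $k$ functions, each of weight at most $1/(320k)$.

\textbf{Close.} Make $r$ steps in direction $-\omega$.
}}
\medskip

The next two lemmas use only the stated effect of \textbf{Answer} on the lists. Let
$\Omega$ be the ball of radius $1/4$ about the origin of $E\times\R$.

\begin{lemma}\label{inv}
All steps of Algorithm 1 can be made. Every listed function stays positive at its
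center, and $\mathcal E,\mathcal E'\subset\Omega$. At the $i$-th \textbf{Answer},
\begin{equation}\label{gap}
\omega\,\mu(X',Y')\ge2\theta_i\quad\text{for all }X'\in\mathcal E,\ Y'\in\mathcal E'.
\end{equation}
\end{lemma}

\begin{proof}
We first show that every weight stays at most $3/4$ and that $W\le n/40$. The first bound
implies positivity at the centers.

A contraction increases no weight. A step multiplies the weight of $a\in\mathcal A$ by
$\exp(-\zeta t-\frac34t^2)$, where $t=u\cdot P^T\nabla a$. The same holds for
$b\in\mathcal B$ with $t=-\omega v\cdot Q^T\nabla b$. The mean of this factor over
$\zeta=\pm1$ is at most one, because $\cosh t\le e^{t^2/2}$. So $W$ does not increase.
The factor equals one for heavy functions, and never exceeds $e^{1/3}<3/2$. So no weight
rises above $3/4$.

\textbf{Relax} replaces a weight $w\le3/4$ by at most
$w^\kappa\le(3/4)^{1/n}w\le(1-\frac1{4n})w$. After it $W\le n/40-1/160$, and
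\textbf{Answer} adds at most $1/160$. Both bounds follow. In particular there are at most
$n/20$ heavy functions.

After \textbf{Level}, $\|M\|=\theta_i$, and this singular value has multiplicity at least
$n/2$. A step changes one copy of it to $\theta_i/4$ and leaves the other singular values
unchanged. Each contraction in \textbf{Flatten} acts along one direction, so it lowers the
multiplicity by at most one and does not increase $\|M\|$. Before each step the
multiplicity is therefore at least $n/2-2r-1$. Since $v=M^Tu/\theta_i$, (\ref{orth})
imposes at most $4+n/20$ linear conditions on $u$. As $n\ge5r$ and $r\ge47$, we have
$n/2-2r-1>4+n/20$, and the step exists.

By (\ref{orth}) a step increases $\|X\|^2$ by $\|Pu\|^2$. It decreases $\|P\|_F^2$ by
$\frac34\|Pu\|^2$. Thus $\|X\|^2+\frac43\|P\|_F^2$ never increases, and
$\|X\|^2\le2n\theta_0$. Also $\rho\|P\|\le\sqrt{n\theta_0/5}$. Hence the points of
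$\mathcal E$ have norm at most $2\sqrt{n\theta_0}=1/4$. The same holds for $\mathcal E'$.

By (\ref{expand}) and (\ref{orth}), a step in direction $\omega$ adds $\omega\theta_i$ to
$\mu(X,Y)$. So $\mu(X,Y)=0$ between iterations, and $\omega\mu(X,Y)=r\theta_i$ at
\textbf{Answer}. At that moment $\|p\|,\|q\|,\|M\|\le\theta_i$. By (\ref{expand}) the left
side of (\ref{gap}) is at least $(r-2\rho-\rho^2)\theta_i\ge2\theta_i$.
\end{proof}

The key estimate says that the level decreases slowly.

\begin{lemma}\label{level}
$\theta_i\ge\theta_0\exp(-8ri/n)$.
\end{lemma}

\begin{proof}
With $e=(0,1)\in E\times\R$ we have $\adj I_0=ee^T$. Hence
$\adj M=\det P\det Q\;Q^{-1}ee^TP^{-T}$, and
\[
|\det P\det Q|=|q\cdot(\adj M)p|\le\|p\|\,\|q\|\,\|M\|^n .
\]
Let $\Delta_i$ be the left side just after the $i$-th \textbf{Flatten}. Then
$\Delta_i\le\theta_i^{n+2}$. The initial value is $\Delta_0=\theta_0^{n+2}$.

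We bound the loss between $\Delta_{i-1}$ and $\Delta_i$. Note that
$\theta_i\le\theta_{i-1}$, because $\|M\|$ never increases.
\begin{itemize}
\item There are at most $2r$ steps, each contributing the factor $1/4$.
\item \textbf{Relax} contributes $\kappa^{-2(n+1)}\ge e^{-4}$.
\item \textbf{Level} lowers at most $n/2$ singular values from at most $\theta_{i-1}$ to
$\theta_i$. It contributes at least $(\theta_i/\theta_{i-1})^{n/2}$.
\item A step replaces $p$ by $(I-\frac12uu^T)(p+\omega\zeta Mv)$ and $q$ by
$(I-\frac12vv^T)(q-\zeta M^Tu)$. Before \textbf{Flatten} we thus have
$\|p\|,\|q\|\le(2r+1)\theta_{i-1}$. So \textbf{Flatten} contributes at least
$(2r+1)^{-2}(\theta_i/\theta_{i-1})^2$.
\end{itemize}
Since $16^re^4(2r+1)^2\le e^{4r}$ for $r\ge47$, multiplication over the iterations gives
\[
\theta_i^{n+2}\ge\Delta_i\ge\theta_0^{n+2}e^{-4ri}(\theta_i/\theta_0)^{n/2+2}.
\]
This is the claim.
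\end{proof}

It remains to specify the answers. The oracle records a set of jets for each term. Let
$f^\pm,g^\pm$ be the corresponding functions of Lemma~\ref{interp}, and put
\[
\mathcal P=\{X'\in\Omega:a(X')\ge0,\ a\in\mathcal A\},\qquad
\mathcal D=\{Y'\in\Omega:b(Y')\ge0,\ b\in\mathcal B\}.
\]
Only \textbf{Answer} changes these sets. We maintain, for some $\gamma\in(\eps/2,\eps]$,
\begin{equation}\label{consistent}
\begin{aligned}
f^-(x)+\gamma\le\xi&\le-g^-(x)-\gamma &&\text{for all }(x,\xi)\in\mathcal P,\\
(f^+)^\star(y)+\gamma\le\eta&\le-(g^+)^\star(-y)-\gamma &&\text{for all }(y,\eta)\in\mathcal D.
\end{aligned}
\end{equation}
Initially this holds with $\gamma=\eps$, since $\|x\|+|\xi|+\eps\le\frac12$ on $\Omega$.

\begin{lemma}\label{answer}
If $\theta_i\ge\eps$, the $i$-th call can be answered so that (\ref{consistent}) is preserved
and the lists change as stated in Algorithm 1. The answer is valid for every function in
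$\C$ which has the recorded jets of the term called.
\end{lemma}

\begin{proof}
The substitution $(x,\xi)\mapsto(x,-\xi)$, $(y,\eta)\mapsto(-y,-\eta)$ exchanges $f$ and $g$ in
(\ref{consistent}) and reverses the sign of $\mu$. It therefore suffices to treat a call to
$f$. Define
\[
\tilde f(z)=\max\Big\{f^-(z),\ \max_{(y,\eta)\in\mathcal E'\cap\mathcal D}(y\cdot z-\eta+\gamma)\Big\}.
\]
The second line of (\ref{consistent}) gives $f^-\le\tilde f\le f^+$. So $\tilde f\in\C$, and
it has all the jets recorded for $f$. By Definition~\ref{call} the question contains an
answer for $\tilde f$. The oracle returns it.

The first line of (\ref{consistent}), together with (\ref{gap}) and $\theta_i\ge\gamma$, gives
$\tilde f(x)\le\xi-\gamma$ on $\mathcal E\cap\mathcal P$. Hence each of the $k$ returned jets
$(z,t,s)$ satisfies
\[
\begin{aligned}
\alpha(x,\xi)&:=\xi-\gamma-t-s\cdot(x-z)\ge0 &&\text{on }\mathcal E\cap\mathcal P,\\
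\beta(y,\eta)&:=\eta-\gamma+t-y\cdot z\ge0 &&\text{on }\mathcal E'\cap\mathcal D.
\end{aligned}
\]
By Lemma~\ref{inv}, $\mathcal E\cap\mathcal P$ is cut out of $\mathcal E$ by the inequalities
$a\ge0$, $a\in\mathcal A$, and these are strict at $X$. So there are Lagrange multipliers
$\nu_a\ge0$ such that
\[
a'=\alpha-\sum_{a\in\mathcal A}\nu_a\,a\ge0\quad\text{on all of }\mathcal E.
\]
This means $a'(X)\ge\rho\|P^T\nabla a'\|$. If $a'$ is not constant, scale it so that
$\|P^T\nabla a'\|=\rho/2$ and append it to $\mathcal A$. Its weight is at most
$e^{-\rho^2/4}=1/(320k)$. Whether or not $a'$ is constant, $\alpha\ge0$ holds on the whole new
$\mathcal P$. Treat $\beta$ and $\mathcal B$ in the same way.

Now choose $\gamma'\in(\eps/2,\gamma)$, and record all jets of $\tilde f$ in small
neighborhoods of the returned ones. This fixes the returned germs. As $\Omega$ is bounded,
the neighborhoods can be so small that these jets satisfy $\alpha\ge0$ on $\mathcal P$ and
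$\beta\ge0$ on $\mathcal D$ with $\gamma'$ in place of $\gamma$. By Lemma~\ref{interp},
(\ref{consistent}) then holds with $\gamma'$.
\end{proof}

\begin{theorem}\label{resist}
Let $n\ge5r$ and $0<\eps\le1/(64n)$. Suppose that a deterministic method makes at most
\[
\frac n{8r}\ln\frac1{64n\eps}
\]
calls of width $k$. Then there are $f,g\in\C$ and valid answers for which
$\min(f+g)<0$, while the output $\hat z$ satisfies $f(\hat z)+g(\hat z)>\eps$.
\end{theorem}

\begin{proof}
By Lemma~\ref{level}, $\theta_i\ge\eps$ at every call, so Algorithm 1 answers all of them.
At the end take $f=f^-$ and $g=g^-$. All answers are valid for this pair. The centers
satisfy $X\in\mathcal P$ and $Y\in\mathcal D$. The first line of (\ref{consistent}) gives
$f(x)+g(x)\le-2\gamma$. The second gives
\[
f^+(z)\ge y\cdot z-\eta+\gamma,\qquad g^+(z)\ge-y\cdot z+\eta+\gamma\qquad(z\in E).
\]
Both terms have been evaluated at $\hat z$, so they agree there with $f^+$ and $g^+$.
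Hence $f(\hat z)+g(\hat z)\ge2\gamma>\eps$.
\end{proof}

\section{Complexity Estimates}

We begin with problem (\ref{sum}), now in every dimension and for every width.

\begin{theorem}\label{main}
Let $n,k\ge1$ and $0<\eps\le2^{-12}/n$. A deterministic method which finds an
$\eps$-solution of (\ref{sum}) for all $f,g\in\C$ needs in the worst case at least
\[
c\,\frac{n}{\ln(k+1)}\,\ln\frac1{n\eps}
\]
calls of width $k$. For fixed $k$ and $\eps\le2^{-12}/n^2$ the complexity is
$\Theta(n\ln(1/\eps))$, and it is attained with values and subgradients alone.
\end{theorem}

\begin{proof}
For $n\ge5r$ apply Theorem~\ref{resist}, using $r\le C\ln(k+1)$ and
$\ln\frac1{64n\eps}\ge\frac12\ln\frac1{n\eps}$.

Let $n<5r$. We maintain $f,g\in\C$ and a ball $B(x,R)$ with three properties: both terms
are quadratic with identity Hessian on it, its center minimizes $f+g$, and it contains no
base of a returned jet. Start with the ball $B$ and with $f=g=\frac12\|z\|^2$ on it.

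Answer a call from the current function, and put $R'=\tau R(k+1)^{-1/n}$. By comparison of
volumes, some $x'\in B(x,\tau R)$ is farther than $R'$ from all $k$ returned bases. Tilt the
\emph{other} term by $2(x-x')$. This preserves all answers and moves the minimizer to $x'$.
The three properties now hold for $B(x',R')$.

After $N$ calls the output lies outside the current ball, so its error exceeds
$R^2=\tau^{2N}(k+1)^{-2N/n}$. Success therefore requires
\[
N\ge\frac{\ln(1/\eps)}{2\ln(1/\tau)+2\ln(k+1)/n}.
\]
Since $n<5r\le C\ln(k+1)$, the asserted bound follows.

For $\eps\le n^{-2}$ we have $\ln\frac1{n\eps}\ge\frac12\ln\frac1\eps$. The center-of-gravity
method on $B$ gives the matching upper bound.
\end{proof}

The theorem also applies to parallel computation. A round of $k$ simultaneous subgradient
evaluations of $f+g$ is simulated by two calls of width $k$. So for $\eps\le c/n^2$ a
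deterministic method with $k$ processors needs $\Omega(n\ln(1/\eps)/\ln(k+1))$ rounds. For $k$
polynomial in $n$, the bounds of Nemirovski \cite{Nem94} and of Bubeck et al.\ \cite{BJLLS}
grow like $n^{1/3}$ and $n^{1/2}$ up to logarithms. The latter also covers randomized
methods, which ours does not.

We turn to a single function with linear equations:
\begin{equation}\label{lin}
\min\{F(x):Ax=b\}.
\end{equation}
Here $F$ is convex and $1$-Lipschitz on $\R^n$, the matrix $A$ has $m$ orthonormal rows, and
a solution lies in $B$. A method knows $A$ and $b$, makes Euclidean calls to $F$, and must
output a feasible point. For $m=0$ these calls suffice to run the algorithm of \cite{Nur}.
Its superlinear rate has no counterpart for $m=1$.

\begin{theorem}\label{plane}
Let $n=2$, with the single equation $x_2=0$. For every deterministic method making an
infinite sequence of Euclidean calls there is $F\in\C$ such that, for all $N\ge1$, every
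feasible point evaluated in the first $N$ calls has error at least $c^N$.
\end{theorem}

\begin{proof}
Each call is certified by one jet, as in (a)--(d). We maintain a ball $B(x,R)$ which
contains no base of these jets and on which $F$ is quadratic with identity Hessian. Its
center solves (\ref{lin}), so $x\in\R e_1$ and $y=\nabla F(x)\in\R e_2$. Start with $B$ and
$F=\frac12\|z\|^2$ on it.

Given a call, put $\delta=\tau R$ and $\sigma=\delta/100$. Let $F_0=F$, and let $F_1,F_2$ be its
tilts by $-\delta e_1$ and $\delta e_2$. Their solutions $x_i$ and the gradients $y_i$ there are
\[
(x_0,y_0)=(x,y),\qquad(x_1,y_1)=(x+\delta e_1,y),\qquad(x_2,y_2)=(x,y+\delta e_2).
\]
Let the jet $(z_i,t_i,s_i)$ certify the answer for $F_i$, with parameter $\lambda_i$; in case
(a) take $\lambda_i=0$. We claim that $\|z_i-x_i\|>\sigma$ for some $i$.

Suppose not. Then $\|s_i-y_i\|\le\sigma$ and $|t_i-F(x)|\le\sigma+\delta^2/2\le2\sigma$. Since
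$x_i\cdot y_i=0$, also $|s_i\cdot z_i|\le2\sigma$. In all cases it follows that
$|\lambda_i-\lambda_0|\le8\sigma$. The gradient of $F_i$ is an open map near $z_i$ with values
in $B$, so $\|s_i\|<1$ and the normal cone in (d) vanishes. Thus either
$z_i+\lambda_is_i=a$ for all $i$, or $s_i+\lambda_iz_i=a$ for all $i$. In the first case,
subtraction gives
\[
\|x_i-x_0+\lambda_0(y_i-y_0)\|\le10\sigma(1+\lambda_0),\qquad i=1,2.
\]
The left sides are $\delta$ and $\lambda_0\delta$. Adding them gives $\delta\le20\sigma$, which is
false. The second case is symmetric. This proves the claim.

Answer from this $F_i$ and continue with the ball $B(x_i,\sigma)$. After $N$ calls the
radius is $R_N=(\tau/100)^N$, and each evaluated feasible point has value at least
$R_N^2/2$ above the value at the center. Later tilts act only inside the ball, and
change the values by at most $2\tau R_N^2\le R_N^2/4$ in total. So the functions converge to
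some $F\in\C$ with the same answers, and the errors are at least $R_N^2/4$.
\end{proof}

\begin{theorem}\label{equations}
Let $1\le m<n$, $d=\min\{m,n-m\}$ and $0<\eps\le c/d^2$. The worst-case number of Euclidean
calls which the best deterministic method needs for an $\eps$-solution of (\ref{lin}) is
$\Theta(d\ln(1/\eps))$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} The center-of-gravity method on the feasible part of $2B$ takes
$O((n-m)\ln(1/\eps))$ calls. Alternatively, consider the concave function
\[
\Phi(v)=\min_x\{F(x)+\tfrac\eps2\|x\|^2+v\cdot(Ax-b)\}.
\]
One proximal call gives the minimizer $x(v)$, and with it $\Phi(v)$ and $\nabla\Phi(v)$.
The feasible minimizer $x_\eps$ of $F+\frac\eps2\|\cdot\|^2$ lies in $B$ and is an
$\eps/2$-solution. Its multiplier has norm at most $2$, and $\Phi$ varies by $O(1/\eps)$ on
$\|v\|\le2$. So $O(m\ln(1/\eps))$ calls find $v$ with $\max\Phi-\Phi(v)\le\eps^3/8$. By strong
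convexity $\frac\eps2\|x(v)-x_\eps\|^2\le\max\Phi-\Phi(v)$, whence
$\|x(v)-x_\eps\|\le\eps/2$. The projection of $x(v)$ onto the feasible set is an
$\eps$-solution.

\emph{Lower bound.} Variables on which $F$ does not depend can be added, either free or
constrained to vanish, without affecting the information in a call. Take $r$ for $k=2$.
If $d<5r+3$, the bound therefore follows from Theorem~\ref{plane}.

Otherwise let $f,g\in\C$ be functions on $\R^{d-3}$. For $h=f,g$ let $K_h$ be the closed
cone generated by $\{1\}\times\epi h$. This cone and its polar are
\[
\begin{aligned}
K_h&=\{\alpha(1,z,t):\alpha>0,\ t\ge h(z)\}\cup\{(0,z,t):t\ge\|z\|\},\\
K_h^\circ&=\{\beta(-\eta,s,-1):\beta>0,\ \eta\ge h^\star(s)\}\cup\{(-\eta,0,0):\eta\ge0\}.
\end{aligned}
\]
Membership in either cone is certified by at most one jet of $h$. A point $w$ is the
projection of $a$ onto $K_h$ exactly when $w\in K_h$, $a-w\in K_h^\circ$ and $w\perp a-w$.
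So this projection is obtained by one call of width two.

Put $K=K_f\times K_g$ and $F=\dist(\cdot,K)$. Then $F^\star$ is the indicator of the
intersection of $K^\circ$ with the unit ball. The proximal points of $F$ at $a$ lie on the
segment from $a$ to $\Pi_K(a)$. Hence every Euclidean call to $F$ can be computed from one
projection onto $K$, that is, from two calls of width two. Take the feasible set
\[
\{\tfrac14(1,z,\xi,\ 1,z,-\xi):z\in\R^{d-3},\ \xi\in\R\}.
\]
It has dimension $d-2$ and codimension $d$, so it can be padded to the given $m$ and $n$.

A method with $N$ calls to $F$ yields a method with $2N+2$ calls to $f$ and $g$, whose output
is the $z$-part of the output $(z,\xi)$. Suppose that
\[
2N+2\le\frac{d-3}{8r}\ln\frac1{768(d-3)\eps}.
\]
Theorem~\ref{resist}, with accuracy $12\eps$, gives $f,g$ with $\min(f+g)<0$ and
$f(z)+g(z)>12\eps$. A minimizer $z^*\in B$ of $f+g$, with $\xi^*=f(z^*)$, gives a feasible
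point of $K$ of norm less than one. So the instance is admissible and has value zero.

At the output, one of $f(z)-\xi$ and $g(z)+\xi$ exceeds $6\eps$; say the first. For
$s\in\partial f(z)$ the vector $(-f^\star(s),s,-1)\in K_f^\circ$ has norm at most $3/2$. Its
inner product with $(1,z,\xi)$ is $f(z)-\xi$. Hence $F$ exceeds
$\frac14\cdot\frac23\cdot6\eps=\eps$ at the output, and the method fails. For
$\eps\le c/d^2$ this gives $N=\Omega(d\ln(1/\eps))$.
\end{proof}

Finally we allow randomization. The instance must then be fixed in advance, and we build
it from random subspaces. Let $2\nu+1\in\{n-1,n\}$. Fix subspaces $V\subset E_0\subset E$ of
dimensions $\nu+1$ and $2\nu+1$. Let $L$ be a uniformly random $(\nu+1)$-dimensional subspace
of $E_0$, and put $\Gamma(z)=\dist(z,L)+\dist(z,V)$. Almost surely $L\cap V$ is a line. The
next lemma says that this line is hard to find.

\begin{lemma}\label{subspace}
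Let a deterministic procedure obtain $\Pi_La$ for at most $\nu/2$ adaptively chosen vectors
$a$. Let $\mathcal K$ be the span of these vectors and their projections. With probability
$1-o(1)$ as $n\to\infty$, uniformly over procedures, $\Gamma(z)\ge n^{-4}\|z\|$ for all
$z\in\mathcal K$.
\end{lemma}

\begin{proof}
Enlarge $\mathcal K$ by $E_0^\perp$. The current span is invariant under $\Pi_L$, and $\Pi_L$
is known on it. So we may assume that there are exactly $T=\lfloor\nu/2\rfloor$ queries, each
a unit vector in the orthogonal complement of the current span.

After $i$ queries this complement $E_i$ has dimension $2(\nu-i)+1$. By orthogonal
invariance, $L\cap E_i$ is conditionally uniform, of dimension $\nu-i+1$. The next answer is
$\beta_ia+\sqrt{\beta_i(1-\beta_i)}\,a'$. Here $a'$ is a uniform unit vector of
$E_i\cap a^\perp$, and independently $\beta_i$ has the beta law with parameters
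$(\nu-i+1)/2$ and $(\nu-i)/2$.

Compare this with the experiment $\mathbb P'$ in which $\dim L=\nu$. The only change is that
the two parameters are exchanged. The likelihood ratio of the transcripts is thus
$\Lambda=\prod_i\sqrt{\beta_i/(1-\beta_i)}$, and
\[
\mathbb E'\Lambda^2=\prod_{i<T}\frac{\nu-i}{\nu-i-1}=\frac\nu{\nu-T}\le2 .
\]
The failure event $\mathcal F$ is determined by the transcript. By the Cauchy--Schwarz
inequality, $\mathbb P(\mathcal F)\le\sqrt{2\mathbb P'(\mathcal F)}$.

Under $\mathbb P'$ write $L$ as the range of a standard Gaussian $(2\nu+1)\times\nu$ matrix $G$.
Its component $G_1$ along $E_0\cap V^\perp$ is a square Gaussian matrix. The distance from
a column of $G_1$ to the span of the others is distributed as $|N(0,1)|$. So with
probability $1-o(1)$ all these distances are at least $n^{-5/4}$, and $\|G\|\le n^{5/4}$.
Then $\|G_1^{-1}\|\le n^{7/4}$, and $\dist(w,V)\ge n^{-3}\|w\|$ for $w\in L$. Taking $w=\Pi_Lz$
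gives $\|z\|\le(n^3+1)\Gamma(z)$ for all $z\in E$. Hence $\mathbb P'(\mathcal F)=o(1)$.
\end{proof}

\begin{theorem}\label{random}
There is an absolute $n_0$ such that the following holds for $n\ge n_0$ and
$0<\eps\le n^{-50}$. If a randomized method makes at most $N$ Euclidean calls and, for all
$f,g\in\C$, finds an $\eps$-solution of (\ref{sum}) with probability at least $2/3$, then
$N\ge c\,n\ln(1/\eps)/\ln n$.
\end{theorem}

\begin{proof}
We strengthen the oracle. A call at $a$ now \emph{produces} all the points
$\prox_{\lambda h}(\sigma a)$, $\lambda\ge0$, $\sigma\in\R$, with their values, for both $h=f$ and
$h=g$. These data determine the least-norm subgradient at $a$, as a limit, and the
projections onto $\epi h$. They also determine the projections onto $\epi h^\star$. Indeed,
by (d) their first components are $a-\lambda\prox_{h/\lambda}(a/\lambda)$ for some $\lambda>0$,
or the limit as $\lambda\to0$, and $h^\star$ is continuous on $B$.

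\emph{One level.} Fix a unit vector $b\in V$, and put $\delta=n^{-5}$, $\varrho=n^{-12}$ and
$R=\varrho^2/64$. Let
\[
\phi_0(z)=\tfrac18\big(\dist(z,L)+\|z\|^2\big),\qquad
\psi_0(z)=\tfrac18\big(\dist(z,V)+\|z\|^2-\delta\,b\cdot z\big).
\]
On $B$ let $\phi,\psi$ be the maxima of these functions with $\|z\|-\frac12$. The latter
dominates near the sphere, so $\phi$ and $\psi$ extend to members of $\C$.

Let $x$ minimize $8(\phi_0+\psi_0)=\Gamma(z)+2\|z\|^2-\delta\,b\cdot z$. Comparison with $z=0$
gives $\Gamma(x)\le\delta\|x\|$ and $\|x\|\le\delta/2$. So $x$ also minimizes $\phi+\psi$.
Comparison with the multiples of a unit vector $e\in L\cap V$ gives
$\|x\|\ge\delta(b\cdot e)^2/8$. The line $L\cap V$ is uniform in $V$, so $\|x\|\ge n^{-7}$ with
probability $1-o(1)$. In that case every $z\in B(x,\varrho)$ has
$\Gamma(z)\le3\delta\|x\|<n^{-4}\|z\|$. For $n\ge n_0$, Lemma~\ref{subspace} gives
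\begin{equation}\label{miss}
\mathbb P\{\mathcal K\cap B(x,\varrho)=\emptyset\}\ge3/4 .
\end{equation}

\emph{Nesting.} Let $y$ be the least-norm element of
$\partial\phi_0(x)\cap-\partial\psi_0(x)$. Then $\|y\|\le1/4$. Given $f',g'\in\C$, define
\[
\begin{aligned}
f(z)&=\max\{\phi(z),\ \phi(x)+y\cdot(z-x)+3R+R^2f'((z-x)/R)\},\\
g(z)&=\max\{\psi(z),\ \psi(x)-y\cdot(z-x)+3R+R^2g'((z-x)/R)\}.
\end{aligned}
\]
On $B(x,R)$ the second entries are strictly larger, since $\phi$ and $\psi$ are $1$-Lipschitz.
Outside this ball $f$ and $g$ do not depend on $f',g'$. Outside $B(x,\varrho)$ the first entries
are larger. Within $B$ this is because $\phi$ and $\psi$ exceed their displayed tangents by at
least $\varrho^2/8=8R$, and the second entries by at most $5R$. Beyond $B$ it is because the
second entries have slope at most $1/4+R$ and are close to zero at $x$. In particular
$f,g\in\C$.

Take independent copies $L_1,\dots,L_J$ of $L$. Start with the pair $(\phi,\psi)$ of $L_J$, and
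apply this operation with $L_{J-1},\dots,L_1$ in turn. In the resulting pair, level $j$
occupies a ball $B_j=B(c_j,R^{j-1})$, with local coordinate $(z-c_j)/R^{j-1}$. On a
neighborhood of $B_j$ the terms are $R^{2(j-1)}$ times the pair built from $L_j,\dots,L_J$,
plus affine functions with gradients $y_j$ and $-y_j$. These affine functions, the center
$c_j$, and the terms outside $B_j$ depend only on $L_1,\dots,L_{j-1}$. Let $D_j$ be the ball
$B(x,\varrho)$ of level $j$, expressed in the original coordinates. Then
$B_{j+1}\subset D_j\subset B_j$.

\emph{Counting calls.} Fix the random seed of the method, and continue it with dummy calls
after it stops. Let $t_j$ be the first call producing a point of $D_j$, or $\infty$ if there is
none, and put $t_0=1$. These times are nondecreasing. A proximal point is characterized by a
local condition. So before call $t_j$ the answers are those of the instance truncated at
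level $j$, and $t_j$ is the same for both instances. In particular $t_{j-1}$, and the query
made at that time, depend only on $L_1,\dots,L_{j-1}$. Condition on these subspaces.

Let $T=\lfloor\nu/4\rfloor-3$. We simulate the $T$ calls to the truncated instance which begin
at time $t_{j-1}$, using projections onto $L=L_j$. By reflection symmetry,
$\prox_{\lambda\phi}(a')$ lies in the span of $a'$ and $\Pi_La'$, and can be computed from them.
Likewise $\prox_{\lambda\psi}(a')$ lies in the span of $a'$, $\Pi_Va'$ and $b$. For a call at $a$,
the formula for the terms near $B_j$ gives candidate proximal points of this kind in local
coordinates, with $a'$ in the span of $a,c_j,y_j$. A candidate in $B_j$ is the true proximal
point. If the candidate is outside $B_j$, so is the true point, which then does not depend
on $L_j$.

It therefore suffices to project $b,c_j,y_j,\Pi_Vc_j,\Pi_Vy_j$ onto $L_j$ once, and $a,\Pi_Va$ at
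each call. This takes $2T+5\le\nu/2$ projections, and all points produced in $B_j$ have local
coordinates in $\mathcal K$. By (\ref{miss}), $t_j\ge t_{j-1}+T$ with probability at least $3/4$.
By Markov's inequality this holds for at least half of the levels with probability at least
$1/2$, and then $t_J>TJ/2$.

Hence, if $N\le TJ/2$, the output lies outside $D_J$ with probability at least $1/2$. On $B$ the
function $\phi+\psi$ exceeds its minimum by at least $\frac14\|z-x\|^2$. By convexity the error is
then at least $R^{2(J-1)}\varrho^2/4>R^{2J}\ge n^{-50J}$. Take
$J=\lfloor\ln(1/\eps)/(50\ln n)\rfloor\ge1$, so that this exceeds $\eps$. Averaging over the seed
gives a fixed instance on which the method fails with probability at least $1/2$.
Thus $N>TJ/2$, as required.
\end{proof}

\section*{Conclusion}

The superlinear rate of conjugate epi-projection depends on projecting for the whole
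problem at once. With two separately accessible terms and accuracy $\eps\le c/n^2$, exact
subproblems improve the worst-case number of calls of deterministic methods by at most a
constant factor over subgradients. This remains true with variable metrics and with
derivatives of the subproblems. For Euclidean operations, one linear equation is enough to
lose the superlinear rate. A deterministic splitting implementation can therefore
guarantee that rate only under further assumptions on the problem.

Our randomized bound is weaker by a factor $\log n$ and covers only Euclidean calls. We do
not know whether randomization actually saves this factor, or what it can achieve with
variable metrics. We have also not shown that the factor $\log(k+1)$ in Theorem~\ref{main}
can be attained.

\end{document}
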